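\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ext}{\mathsf t}

\title{Neural Control of Semilinear Parabolic PDEs for All Time\\ without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

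\begin{document}
\maketitle

\begin{abstract}
Gaby, Ye and Zhou approximate the solution operator of a semilinear parabolic PDE by a neural vector field that steers the parameters of a reduced-order model. Their error estimate assumes that the tangent spaces of the model are accurate, holds only until the parameters leave a prescribed set, and gives no network sizes. We remove all three restrictions for dissipative, uniformly parabolic equations with variable coefficients and Dirichlet or periodic conditions. We construct a model and an autonomous control field whose $L^2$ residual is at most $\eps$ on an explicit compact set that no trajectory leaves. Both networks have size polynomial in the spatial dimension and in $1/\eps$, independently of the time horizon. No contractivity or spectral gap is needed. After a transient of logarithmic length, the same model approximates the solution from every $L^2$ initial value. For the Allen--Cahn equation, the number of controlled parameters is optimal up to a logarithmic factor.
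\end{abstract}

\section{Introduction}

Semilinear parabolic partial differential equations (PDEs) describe diffusion, reaction and phase separation. When the spatial dimension $d$ is large, grids are unaffordable and deep neural networks (DNNs) are a natural substitute. One often needs solutions for many initial values and over long times, so it is desirable to have a single surrogate whose size does not depend on how long it is run.

Gaby, Ye and Zhou \cite{GYZ} proposed a surrogate of this kind for
\begin{equation}\label{eq:pde}
\partial_tu=F[u]:=\nabla\cdot(A\nabla u)+b\cdot\nabla u+f(u),\qquad u|_{\partial\Omega}=0 .
\end{equation}
It consists of a model $u_\theta$ with $\theta\in\Theta\subset\R^m$ and a neural control field $V_\xi$, and the parameters follow $\dot\theta_t=V_\xi(\theta_t)$. Their main theorem \cite[Theorem 3.6]{GYZ} bounds the distance to a solution $u^*$ by
\begin{equation}\label{eq:old}
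\|u_{\theta_t}-u^*(t)\|_{L^2}\le e^{(L_f+B/2-\lambda/C_p)t}(\eps_0+\eps t)\qquad\text{as long as }\theta_t\in\bar\Theta .
\end{equation}
Here $\eps_0$ is the initial error, $L_f$ is the Lipschitz constant of $f$, $B$ bounds $\nabla\cdot b$, and $\lambda$, $C_p$ are ellipticity and Poincar\'e constants. The theorem assumes that $F[u_\theta]$ is close to the tangent space of the model for all $\theta\in\bar\Theta$. It gives no lower bound on the exit time from $\bar\Theta$, and escape from $\Theta$ is reported in \cite{GYZ} as an unresolved difficulty for the Allen--Cahn equation. It also leaves open whether the networks must grow exponentially with $d$.

In this paper we settle these points under conditions on the data alone. The contributions are the following.
\begin{enumerate}
\item We construct $u_\theta$, $V_\xi$ and a forward-invariant compact set $\bar\Theta$ on which the residual is at most $\eps$. The networks have size polynomial in $d$ and $1/\eps$, and the error estimate holds for all $t\ge0$ (Theorem~\ref{thm:main}).
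\item We show that the same model approximates \emph{every} solution after a time of order $\log(d/\eps)$, even if the initial value is an arbitrary $L^2$ function of norm polynomial in $d$. In particular, the global attractor can be approximated without the curse of dimensionality.
\item The number of controlled parameters is logarithmic in $1/\eps$ and linear in a count $N$ of low modes. For the Allen--Cahn equation we prove that order $N$ is necessary (Proposition~\ref{prop:lower}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} contains the construction and its error analysis, and Section~\ref{sec:AC} treats the Allen--Cahn equation. Sections~\ref{sec:var} and \ref{sec:concl} discuss variations and open questions. The technical lemmas are proved in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Classical methods for dissipative PDEs}
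The idea that finitely many modes determine long-time behavior goes back to Foias and Prodi \cite{FP}. Inertial manifolds \cite{FST} reduce the dynamics to an ODE under a spectral gap condition, and determining forms \cite{FJKT} describe solutions by histories of their low modes. Azouani and Titi \cite{AT} used low modes for feedback control of reaction--diffusion equations, and Foias, Mondaini and Titi \cite{FMT} treated feedback sampled at discrete times. Our Lemma~\ref{lem:feedback} adapts their argument.

\subsection{Neural network based methods for solving PDEs}
Multilevel Picard approximations \cite{EHJK,HJKNW} yield DNNs of polynomial size for semilinear heat equations \cite{HJKN}. There are extensions to variable coefficients \cite{CHW}, space-time approximation \cite{AJKP} and residual networks \cite{MS}. These results concern one solution on $\R^d$ over a fixed horizon, and their size bounds grow at least exponentially with that horizon. Methods that evolve network parameters in time appear in \cite{DZ,BPV}. The error bounds for such methods in \cite{FLLN} are expressed through a defect or a tangent space approximation error.

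\subsection{Learning solution operators of PDEs}
The closest successor of \cite{GYZ} is the work of Gaby and Ye \cite{GY}. They derive the tangent space property by a qualitative approximation argument and prove an $H^1$ estimate that allows gradient nonlinearities. Their theorem keeps the exit condition and has no size bound. Schaeffer \cite{Sch} proves quantitative bounds for semilinear solution operators on Sobolev data, with an exponent proportional to $d$. Architectures based on exact or approximate inertial manifolds are studied in \cite{KEMTK,XR}.

\subsection{Differences between the present approach and existing ones}
To our knowledge, no earlier result gives a size that is both polynomial in $d$ and independent of the horizon for equations with unstable dynamics. Our main observation is that the state is determined up to $\eps$ by a low-mode history of length $O(\log(d/\eps))$, and that a Monte Carlo method can decode a history this short at polynomial cost. The state can therefore be re-encoded periodically, and its description never grows.

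We use several known devices: alternating registers driven by a clock \cite{Bra}, exponentially distributed Picard times \cite{BGJ}, derandomization of circuits \cite{Adl}, shifted grids \cite{Ost}, exact arithmetic with rectified power units \cite{LTY}, and hole filling \cite{Wid}. The passage from residual to error is the energy argument of \cite{GYZ}.

\section{Proposed Method}\label{sec:method}

\subsection{Nonlinear reduced-order models and problem setting}

A \emph{network} is a feed-forward DNN with the $C^3$ activation $\sigma(r)=\max(r,0)^4$. Its \emph{size} is the number of nonzero weights and biases. Our model $u_\theta(x)$ is a network with input $(\theta,x)$. Thus $\theta$ acts through the biases of the first layer, and all other weights are fixed.

Let $\Omega=(0,1)^{d_1}\times\T^{d-d_1}$, where $\T=\R/\mathbb Z$ and $0\le d_1\le d$. The case $d_1=d$ is the Dirichlet cube of \cite{GYZ}, and $d_1=0$ is the torus. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\cS_tg$ for the weak solution of \eqref{eq:pde} with initial value $g$. Put
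\[
\beta=b+\operatorname{div}A,\qquad \Sigma=(2A)^{1/2},\qquad \cL u=A:\nabla^2u+\beta\cdot\nabla u,
\]
so that $F[u]=\cL u+f(u)$.

\begin{assumption}\label{as:1}
There are $K\ge1$, $\lambda>0$ and $\ell,B\in[0,K]$ with the following properties. The matrix $A$ is symmetric, $\lambda I\le A\le K\lambda I$, and $\|\nabla\cdot b\|_\infty\le B$. The maps $\beta$ and $\Sigma$ are $K$-Lipschitz in the Euclidean and Frobenius norms. The function $f$ is Lipschitz with $-K\le f'\le\ell$.
\end{assumption}

Let $\pi^2d_1=\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $-\Delta$. We take real orthonormal eigenfunctions $\varphi_i$ that are products of sines in the first $d_1$ variables and one real Fourier mode in the others. Then $\|\varphi_i\|_\infty\le2^{(d_1+1)/2}$. Set
\begin{equation}\label{eq:N}
\omega=\ell+\frac B2-\lambda\mu_1,\qquad \kappa=\ell+\frac B2+\frac1K,\qquad N=\#\{i:\lambda\mu_i<\kappa\},
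\end{equation}
and let $P$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_N$. The initial values of interest form a family $g_a$, $a\in[-1,1]^p$.

\begin{assumption}\label{as:2}
There is $S\ge2$ with the following properties.
\begin{enumerate}
\item[(a)] $S$ bounds $d$, $p$, $1/\lambda$, $2^{d_1}N$, $|f(0)|$ and the $W^{1,\infty}$ norms of the entries of $A$ and $b$.
\item[(b)] $rf(r)\le(\lambda\mu_1-B/2-1/K)r^2+S$ for all $r\in\R$.
\item[(c)] $(a,x)\mapsto g_a(x)$ is $S$-Lipschitz and vanishes if $a=0$ or $x\in\partial\Omega$.
\item[(d)] For all $j\ge1$ and $\delta\in(0,1)$, Boolean circuits with at most $(Sj/\delta)^K$ gates evaluate $\beta$, $\Sigma$ and $(a,x)\mapsto g_a(x)$ to accuracy $\delta$ at points with $j$ binary digits per coordinate.
\end{enumerate}
\end{assumption}

The constant $K$ is to be thought of as fixed, while $S$ may grow with $d$.

\begin{example}\label{ex}
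Suppose $\lambda\ge1/K$. The modes counted by $N$ correspond to distinct integer vectors of squared length at most $K^2$. Hence $N\le(2d+1)^{K^2}$, and $N=0$ unless $d_1\le K^2$, so $2^{d_1}N$ is polynomial in $d$. Fixed-point arithmetic gives (d) when the data can be uniformly approximated by ReLU networks whose size and weights are polynomial in $d$ and the inverse accuracy. For instance, $g_a$ can be a Lipschitz family of such networks times a boundary factor. The Allen--Cahn and Fisher nonlinearities satisfy (b) once they are continued with slope $-B/2-1$ outside their invariant intervals. In all these cases $S$ is polynomial in $d$, and $\omega$ may be positive.
\end{example}

Fix $\eps\in(0,1/2]$. Throughout, $C$ denotes positive constants that depend only on $K$. A quantity is \emph{moderate} if it is at most $(S/\eps)^C$, and $\Gamma$ denotes moderate quantities. Both $C$ and $\Gamma$ may change from line to line.

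\subsection{Proposed methodology}\label{sec:construction}

We first define an ideal model $W$ and an ideal field $V$. They depend on a dyadic step $h_0=2^{-j_0}$, an integer $\tau\ge1$ and numbers $s_0,\delta_0\in(0,1/3]$, all chosen below. Put $T=2\tau$, $J=\tau/h_0$ and $t_j=jh_0$.

\paragraph{Codes.} For $c=(c_0,\dots,c_{J-1})\in(\R^N)^J$, let $v^c$ solve
\begin{equation}\label{eq:forced}
\partial_tv^c=F[v^c]+q_c,\quad v^c(0)=0,\qquad q_c(t)=\kappa R\sum_{i\le N}c_{j,i}\varphi_i\quad(t_j\le t<t_{j+1}),
\end{equation}
where $R=2\sqrt{KS}$ and $q_c=0$ for $t\ge\tau$. A \emph{code} is a vector $z=(a,\iota,c)\in[-1,1]^n$, where $\iota$ is a scalar and $n=p+1+NJ$. It is decoded by
\[
D(z)=g_a+\iota\,v^c(\tau),\qquad U(z,s)=\cS_sD(z).
\]
Given $g\in L^2$, define $c=c(g)$ recursively by
\begin{equation}\label{eq:encode}
c_{j,i}=R^{-1}\langle\cS_{t_j}g-v^c(t_j),\varphi_i\rangle .
\end{equation}
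The right side involves only $c_0,\dots,c_{j-1}$. The \emph{restart map} is
\[
\cR(z)=\bigl(0,1,c(U(z,\tau))\bigr).
\]
We will see that $\cR(z)$ is a code and that $D(\cR(z))$ is close to $U(z,T)$. We extend $D$, $U$ and $\cR$ to $z\in\R^n$ by first clipping each coordinate to $[-1,1]$.

\paragraph{Parameters.} Let $m=2n+2$. A parameter $\theta=(y,z,\zeta)$ consists of two registers $y,z\in\R^n$ and a clock $\zeta\in\R^2\cong\mathbb C$. The parameter set is
\begin{equation}\label{eq:Theta}
\Theta=(-2,2)^{m-2}\times\{1<|\zeta|<2\}.
\end{equation}
Let $\chi(s)$ be $0$ for $s\le s_0$, be $1$ for $s\ge2s_0$, and be affine in between. Let $k(s)\ge0$ be the symmetric tent function on $[2s_0,3s_0]$ with integral $\log(1/\delta_0)$, and put $r(s)=\exp(-\int_s^Tk)$. Then $r'=kr$, $r=\delta_0$ on $[0,2s_0]$, and $r=1$ on $[3s_0,T]$.

If $\zeta=|\zeta|e^{i\pi s/T}$ with $0\le s\le T$, we set
\begin{equation}\label{eq:WV}
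\begin{aligned}
z^*&=\cR(y)+r(s)\bigl(z-\cR(y)\bigr),\\
W(\theta)&=(1-\chi(s))\,U(y,T+s)+\chi(s)\,U(z^*,s),\\
V(\theta)&=\bigl(0,\ -k(s)(z-\cR(y)),\ i\pi\zeta/T\bigr).
\end{aligned}
\end{equation}
If $\zeta=-|\zeta|e^{i\pi s/T}$ with $0\le s\le T$, we use the same formulas with the roles of the two registers exchanged. The definitions agree where they overlap, because $W=U(y,T)$ at $s=0$ and $W=U(z,T)$ at $s=T$. Finally, we multiply $W$ and $V$ by $\min(1,\max(0,4|\zeta|-1))$. This changes nothing for $|\zeta|\ge1/2$ and defines both maps on $[-3,3]^m$.

During a half turn of the clock, one register is frozen and the other is overwritten. The vector $z^*$ is the value that the moving register will hold at the end of the half turn, so it is constant along the flow. For $s\le2s_0$ it is close to $\cR(y)$ whatever $z$ is. This makes the residual small on all of $\bar\Theta$.

\subsection{Error analysis}

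\subsubsection{Approximation error of the control vector field}

We need five lemmas. For $u\in H^2\cap H_0^1$, write $\|u\|_*=\|u\|_{H^2}+\|\cL u\|_{H^1}$.

\begin{lemma}\label{lem:energy}
If $\partial_tu=F[u]+q$ and $\partial_t\tilde u=F[\tilde u]+\tilde q$ with zero boundary values, then
\begin{align}
\|u(t)-\tilde u(t)\|&\le e^{\omega t}\|u(0)-\tilde u(0)\|+\int_0^te^{\omega(t-s)}\|q(s)-\tilde q(s)\|\,ds,\label{eq:stab}\\
\|u(t)\|^2&\le e^{-t/K}\|u(0)\|^2+2KS+K^2\sup_s\|q(s)\|^2.\label{eq:diss}
\end{align}
In particular, $\|\cS_tg\|\le R$ for $t\ge2K\log^+\|g\|$. Moreover, $t\mapsto\cS_tg$ belongs to $C^1((0,\infty);L^2)$, and for $0<s\le1$ and $t\ge s$,
\begin{equation}\label{eq:smooth}
\|\cS_tg\|_*\le(S/s)^C(1+\|g\|),\qquad \|\cS_sg_a-g_a\|\le S^C\sqrt s .
\end{equation}
\end{lemma}

\begin{proof}
For $w=u-\tilde u$, integration by parts gives
\begin{equation}\label{eq:mono}
\langle F[u]-F[\tilde u],w\rangle\le-\lambda\|\nabla w\|^2+(\ell+B/2)\|w\|^2\le\omega\|w\|^2 ,
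\end{equation}
and \eqref{eq:stab} follows by Gr\"onwall's inequality. Assumption~\ref{as:2}(b) gives $\langle F[u],u\rangle\le-\|u\|^2/K+S$. Hence $\frac d{dt}\|u\|^2\le-\|u\|^2/K+2S+K\|q\|^2$, which yields \eqref{eq:diss}. The regularity statements are proved in Appendix~\ref{app:reg}.
\end{proof}

\begin{lemma}\label{lem:feedback}
There is a dyadic step $h_0$ with $1/h_0\le C(1+\|b\|_\infty/\sqrt\lambda)$ such that, whenever $\|g\|\le R$, the vector $c=c(g)$ has entries in $[-1,1]$ and
\[
\|\cS_\tau g-v^c(\tau)\|\le Re^{-\tau/(2K)} .
\]
\end{lemma}

\begin{proof}
Put $u=\cS_tg$, $w=u-v^c$ and $\cE=\lambda\|\nabla w\|^2+\kappa\|Pw\|^2$. The definition of $N$ gives $\cE\ge\kappa\|w\|^2$. On $I=[t_j,t_{j+1}]$ let $\varrho(t)=Pw(t)-Pw(t_j)$. By \eqref{eq:forced} and \eqref{eq:encode},
\[
\partial_tw=F[u]-F[v^c]-\kappa Pw+\kappa\varrho .
\]
By duality, $\|P\nabla\cdot(A\nabla w)\|\le\sqrt{\kappa/\lambda}\,K\lambda\|\nabla w\|$. Since $1/K\le\kappa\le3K$, we obtain
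\[
\|\varrho'\|\le C_1\sqrt\cE+\kappa\|\varrho\|,\qquad C_1=C(1+\|b\|_\infty/\sqrt\lambda).
\]
If $\kappa h_0\le1/2$, it follows that $\sup_I\|\varrho\|\le2C_1\int_I\sqrt\cE$. The first inequality in \eqref{eq:mono} gives
\[
\frac12\frac d{dt}\|w\|^2+\frac{\|w\|^2}{2K}
\le-\cE+\Bigl(\kappa-\frac1{2K}\Bigr)\|w\|^2+\kappa\|\varrho\|\|Pw\|
\le-\frac{\cE}{2K\kappa}+\sqrt\kappa\,\|\varrho\|\sqrt\cE .
\]
Multiply by $e^{(t-t_j)/K}\in[1,2]$ and integrate over $I$. By the Cauchy--Schwarz inequality,
\[
\tfrac12\bigl(e^{h_0/K}\|w(t_{j+1})\|^2-\|w(t_j)\|^2\bigr)\le\Bigl(-\frac1{2K\kappa}+4C_1\sqrt\kappa\,h_0\Bigr)\int_I\cE .
\]
Take the largest dyadic $h_0\le\min(1,1/(2\kappa))$ for which the bracket is nonpositive. Then $\|w(t_j)\|\le Re^{-t_j/(2K)}$ for all $j$, which proves both claims.
\end{proof}

The next lemma smooths a function while preserving the boundary condition. It is proved in Appendix~\ref{app:reg}.

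\begin{lemma}\label{lem:mollify}
For $0<h\le1/4$ there is a linear contraction of $L^2(\Omega)$ of the form
\[
\cM_hu(x)=\alpha(x)\int_\Omega u(x')\prod_{i=1}^d\pi_i(x_i,x_i')\,dx',\qquad\alpha(x)=\prod_{i\le d_1}\alpha_h(x_i),
\]
such that, for some $\nu=\nu(K)\in(0,1/2]$ and all $u\in H^2\cap H^1_0$,
\begin{equation}\label{eq:comm}
\|\cM_hu-u\|+\|\cM_hF[u]-F[\cM_hu]\|\le S^Ch^\nu(1+\|u\|_*).
\end{equation}
Here $\alpha_h:[0,1]\to[0,1]$ is a $C^3$ spline of fixed degree with three pieces that vanishes at $0$ and $1$, and each $\pi_i(x_i,\cdot)$ is a probability density. The $C^3$ norms of $\alpha_h$ and $\pi_i$ are at most $Ch^{-4}$.
\end{lemma}

To keep track of computational cost, let $Q$ be a product of moderately many circles $\T$ and compact intervals with moderate integer endpoints. We call a function $G$ on $Q$ \emph{tractable} if
\begin{equation}\label{eq:holder}
|G|\le\Gamma,\qquad|G(y)-G(y')|\le\Gamma|y-y'|^{1/C},
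\end{equation}
and if, for all $j$ and $\delta$, a Boolean circuit with at most $\Gamma(j/\delta)^C$ gates evaluates $G$ to accuracy $\delta$ at points with $j$ binary digits per coordinate. Vector-valued functions are treated componentwise. We use three closure properties.
\begin{enumerate}
\item[(T1)] Sums, products and compositions of a bounded number of tractable functions are tractable. A function of at most two variables that satisfies \eqref{eq:holder} is tractable, since it can be tabulated.
\item[(T2)] It suffices to give a circuit that uses random bits and succeeds with probability $3/4$ on each input. Indeed, there are at most $2^{\Gamma j}$ inputs. The median of $C\Gamma j$ independent runs is therefore accurate on all inputs with positive probability, and we fix one successful choice of the bits.
\item[(T3)] Integrating some variables against a product of one-dimensional $\Gamma$-Lipschitz probability kernels preserves tractability. Sample each coordinate from tabulated quantiles, average $\Gamma\delta^{-2}$ evaluations, and apply Chebyshev's inequality and (T2).
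\end{enumerate}
The last two lemmas are proved in Appendices~\ref{app:mc} and \ref{app:net}.

\begin{lemma}\label{lem:mc}
Let $\tau\le T_1\le C\log(S/\eps)$ be integers, and let $G(y,x)$ be tractable and vanish for $x\in\partial\Omega$. Then the solution of $\partial_tu=F[u]+q_c$, $u(0)=G(y,\cdot)$, is a tractable function of $(y,c,t,x)$ for $c\in[-1,1]^{NJ}$, $t\in[0,T_1]$ and $x\in\bar\Omega$.
\end{lemma}

\begin{lemma}\label{lem:net}
Let $G$ be tractable on $Q$ and let $1/\eta$ be moderate. There is a network $\hat G\in C^3(Q)$ of moderate size, periodic in the circle variables, with $|\hat G-G|\le\eta$ on $Q$. If $G\in C^3(Q)$ has moderate partial derivatives up to order three, then one can also arrange that all partial derivatives of $\hat G-G$ up to order two are bounded by $\eta$.
\end{lemma}

We now prove the tangent space property together with invariance. A vector \emph{points inward} at $\theta\in\partial\Theta$ if it strictly improves every constraint in \eqref{eq:Theta} that is active at $\theta$.

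\begin{proposition}\label{prop:field}
Suppose Assumptions~\ref{as:1} and \ref{as:2} hold. The parameters of Section~\ref{sec:construction} can be chosen with $\tau\le C\log(S/\eps)$ so that the following is true. There are networks $u_\theta$ and $V_\xi$ of moderate size, a $\Gamma$-Lipschitz field $V^\circ$ bounded by $\Gamma$, and $\eta\in(0,1)$ with $1/\eta$ moderate, such that for all $\theta\in\bar\Theta$:
\begin{enumerate}
\item[(a)] $u_\theta|_{\partial\Omega}=0$, $\|u_\theta-W(\theta)\|\le C\eps$ and $|V_\xi(\theta)-V^\circ(\theta)|\le\eta/8$;
\item[(b)] if $|v-V^\circ(\theta)|\le\eta/4$, then $\|\nabla_\theta u_\theta\cdot v-F[u_\theta]\|\le C\eps$, and $v$ points inward if $\theta\in\partial\Theta$.
\end{enumerate}
Moreover, $\theta\mapsto u_\theta\in L^2$ is $\Gamma$-Lipschitz on $\bar\Theta$.
\end{proposition}

\begin{proof}
\emph{Step 1: choice of parameters.} Take $h_0$ from Lemma~\ref{lem:feedback}. By \eqref{eq:smooth}, we can choose $s_0$ with $1/s_0$ moderate and
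\begin{equation}\label{eq:s0}
\|\cS_sg_a-g_a\|\le\eps\qquad(0\le s\le3s_0).
\end{equation}
Since $\|q_c\|\le\kappa R\sqrt N$ for every code, \eqref{eq:diss} gives $\sup_z\|D(z)\|\le S^C$, \emph{independently of $\tau$}. We can therefore choose $\tau\le C\log(S/\eps)$ with
\begin{equation}\label{eq:tau}
\tau\ge1+2K\log^+\sup_z\|D(z)\|,\qquad Re^{-\tau/(2K)}\le\eps s_0 .
\end{equation}
From now on $e^{CT}$ and $m$ are moderate. By \eqref{eq:tau} we have $\|U(y,\tau)\|\le R$ for all $y$. Lemma~\ref{lem:feedback} then shows that $\cR(y)\in[-1,1]^n$ and $\|D(\cR(y))-U(y,T)\|\le\eps s_0$.

By \eqref{eq:stab}, $D:\R^n\to L^2$ is $\Gamma$-Lipschitz. For $z\in[-3,3]^n$ and $s\le2s_0$ we have $|z^*-\cR(y)|\le4\sqrt n\,\delta_0$. Hence we can choose $\delta_0$ with $1/\delta_0$ moderate so that
\begin{equation}\label{eq:match}
\|D(z^*)-U(y,T)\|\le2\eps s_0\qquad(0\le s\le2s_0).
\end{equation}

\emph{Step 2: $W$ and $V$ are Lipschitz and tractable.} Lemma~\ref{lem:mc} with $G=0$ shows that $v^c$, and hence $D$, is tractable. A second application, with $G=D$, no forcing and $T_1=2T$, shows that $U$ is tractable.

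Write the recursion \eqref{eq:encode} for $g=U(z,\tau)$ as $c_j=\Psi_j(z,c)$. The maps $\Psi_j$ are tractable by (T3), uniformly in $j$. Since $\omega\le2K$, \eqref{eq:stab} gives
\[
|\Psi_j(z,c)-\Psi_j(z',c')|\le\Gamma|z-z'|+\kappa h_0\sum_{l<j}e^{2K(t_j-t_l)}|c_l-c_l'| .
\]
Suppose that $c_j=\Psi_j(z,c)$ and $|c_j'-\Psi_j(z',c')|\le\delta$ for all $j$. The discrete Gr\"onwall inequality, applied to $e^{-2Kt_j}|c_j-c_j'|$, yields
\[
|c_j-c_j'|\le e^{(2K+\kappa)\tau}(\Gamma|z-z'|+\delta).
\]
Thus $\cR$ is $\Gamma$-Lipschitz. It is also tractable: if we run the recursion with approximate evaluations clipped to $[-1,1]$, errors are amplified only by a moderate factor.

By \eqref{eq:stab} and \eqref{eq:smooth}, $U(z,s)$ is $\Gamma$-Lipschitz into $L^2$ for $s_0\le s\le2T$, and $\|U(z,s)\|_*\le\Gamma$ there. Only such times enter \eqref{eq:WV} with nonzero weight. So on $[-3,3]^m$ the maps $V$ and $W$ are $\Gamma$-Lipschitz, the latter into $L^2$, and $\|W(\theta)\|_*\le\Gamma$. By (T1), $V$ and $(\theta,x)\mapsto W(\theta)(x)$ are tractable. The two half turns join continuously, so a circuit may select the formula from an approximate clock angle.

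\emph{Step 3: the residual of $W$.} Let $|\zeta|>1/2$; by symmetry consider the first half turn. Along the flow of $V$ we have $\dot s=1$, $\dot y=0$ and $\dot z^*=(r'-kr)(z-\cR(y))=0$. Put $U_1=U(y,T+s)$ and $U_2=U(z^*,s)$. A Lipschitz map into $L^2$ is differentiable almost everywhere, so for almost every such $\theta$,
\[
\nabla_\theta W\cdot V-F[W]=\chi'(U_2-U_1)+(1-\chi)f(U_1)+\chi f(U_2)-f(W).
\]
The right side vanishes unless $s_0\le s\le2s_0$. In that range $\|U_2-U_1\|\le C\eps s_0$ by \eqref{eq:stab} and \eqref{eq:match}, and the right side has norm at most $(s_0^{-1}+K)\|U_2-U_1\|$. Therefore
\begin{equation}\label{eq:resW}
\|\nabla_\theta W\cdot V-F[W]\|\le C\eps\qquad\text{a.e. on }[-3,3]^m\cap\{|\zeta|>1/2\}.
\end{equation}

\emph{Step 4: smoothing.} Let $\rho$ be the probability density proportional to $(1-r^2)_+^6$, and let $\rho_h=h^{-1}\rho(\cdot/h)$ with $h\le1/4$. For $\theta\in[-2,2]^m$ put
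\[
\tilde W(\theta)=\int W(\theta')\prod_{i=1}^m\rho_h(\theta_i-\theta_i')\,d\theta',\qquad\tilde u_\theta=\cM_h\tilde W(\theta).
\]
Then $\|\tilde W\|_*\le\Gamma$. For $\theta\in\bar\Theta$, average \eqref{eq:resW} over $\theta'$. The operators $\nabla_\theta$ and $\cL$ commute with this average. Replacing $V(\theta')$ by $V(\theta)$, and $f(W(\theta'))$ by $f(\tilde W(\theta))$, costs at most $\Gamma h$ by Step~2. Applying $\cM_h$ and \eqref{eq:comm}, we obtain
\[
\|\tilde u_\theta-W(\theta)\|+\|\nabla_\theta\tilde u_\theta\cdot V(\theta)-F[\tilde u_\theta]\|\le C\eps+\Gamma h^\nu\qquad(\theta\in\bar\Theta),
\]
with $\Gamma$ independent of $h$. Fix $h$ with $1/h$ moderate and $\Gamma h^\nu\le\eps$.

\emph{Step 5: the networks.} We have $\tilde u_\theta(x)=\alpha(x)G(\theta,x)$, where $G$ is the average of $W$ against a product of probability kernels. By (T3), $G$ is tractable on $[-2,2]^m\times\bar\Omega$. A derivative of order at most three falls on at most three kernels, so it is moderate. Let $\hat G$ be given by Lemma~\ref{lem:net}, and put $u_\theta=\alpha\hat G(\theta,\cdot)$. This is a network of moderate size, because splines and products are represented exactly (Appendix~\ref{app:net}). It vanishes on $\partial\Omega$ and is $\Gamma$-Lipschitz in $\theta$. If the accuracy in Lemma~\ref{lem:net} is a sufficiently high power of $\eps/S$, then the bound of Step~4 holds for $u_\theta$ with right side $C\eps$.

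Finally, set
\[
V^\circ(\theta)=V(\theta)+\eta\bigl(-y,\,-z,\,(\tfrac32-|\zeta|)\zeta\bigr).
\]
If $|v-V^\circ(\theta)|\le\eta/4$, then $\|\nabla_\theta u_\theta\cdot(v-V(\theta))\|\le\Gamma\eta$. This is at most $\eps$ for some $\eta$ with $1/\eta$ moderate. Since $\cR$ takes values in $[-1,1]^n$, we have $\pm V_i^\circ\le-2\eta$ when a register coordinate $\theta_i$ equals $\pm2$. The radial clock component of $V^\circ$ is $\eta/2$ at $|\zeta|=1$ and $-\eta$ at $|\zeta|=2$. Hence $v$ points inward, which proves (b). Lemma~\ref{lem:net}, applied to each component of $V^\circ$, provides $V_\xi$.
\end{proof}

\subsubsection{Error analysis for semilinear parabolic PDEs}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:1} and \ref{as:2} hold, and let $\omega$ and $N$ be as in \eqref{eq:N}. There is $C=C(K)$ such that for every $\eps\in(0,1/2]$ there are
\[
m\le2p+4+C\Bigl(1+\frac{\|b\|_\infty}{\sqrt\lambda}\Bigr)N\log\frac S\eps
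\]
and networks $u_\theta(x)$ and $V_\xi(\theta)$ of size at most $(S/\eps)^C$ with the following properties on the set $\Theta\subset\R^m$ of \eqref{eq:Theta}.
\begin{enumerate}
\item[(i)] For every $\theta\in\bar\Theta$, $u_\theta$ satisfies the boundary conditions exactly and
\[
\|\nabla_\theta u_\theta\cdot V_\xi(\theta)-F[u_\theta]\|\le\eps .
\]
\item[(ii)] For every $\theta_0\in\bar\Theta$, the solution of $\dot\theta_t=V_\xi(\theta_t)$ exists and stays in $\bar\Theta$ for all $t\ge0$. For every solution $u^*$ of \eqref{eq:pde},
\begin{equation}\label{eq:main}
\|u_{\theta_t}-u^*(t)\|\le e^{\omega t}\|u_{\theta_0}-u^*(0)\|+\eps\int_0^te^{\omega s}\,ds\qquad\text{for all }t\ge0 .
\end{equation}
\item[(iii)] There is an affine map $a\mapsto\theta^a\in\Theta$ with $\|u_{\theta^a}-g_a\|\le\eps$ for all $a\in[-1,1]^p$.
\item[(iv)] For every $g\in L^2(\Omega)$ and $t\ge2K\log^+\|g\|+C\log(S/\eps)$, there is $\theta\in\Theta$ with $\|u_\theta-\cS_tg\|\le\eps$. For $g=g_a$ this holds for every $t\ge0$.
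\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to obtain errors $C\eps$ and then replace $\eps$ by $\eps/C$. Take the networks of Proposition~\ref{prop:field}. We have $m=2p+4+2N\tau/h_0$, which gives the bound on $m$. Part (i) is Proposition~\ref{prop:field}(b) with $v=V_\xi(\theta)$.

The field $V_\xi$ is $C^3$ and points inward on $\partial\Theta$, so trajectories remain in the compact set $\bar\Theta$ for all time. By (i), $u_{\theta_t}$ solves \eqref{eq:pde} with a forcing of norm at most $C\eps$. Now \eqref{eq:stab} gives (ii).

For a code $z$ and $3s_0\le s\le T$, let $\theta(z,s)=(0,z,\frac32e^{i\pi s/T})\in\Theta$. Then $W(\theta(z,s))=\cS_sD(z)$, and hence
\begin{equation}\label{eq:read}
\|u_{\theta(z,s)}-\cS_sD(z)\|\le C\eps .
\end{equation}
Since $D(a,0,0)=g_a$, \eqref{eq:s0} and \eqref{eq:read} give (iii) with $\theta^a=\theta((a,0,0),3s_0)$. They also give (iv) for $g=g_a$ and $0\le t\le T$.

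Now let $g\in L^2$ and $t\ge2K\log^+\|g\|+\tau+1$. Then $g'=\cS_{t-\tau-3s_0}g$ satisfies $\|g'\|\le R$. By Lemma~\ref{lem:feedback}, $z=(0,1,c(g'))$ is a code with $\|D(z)-\cS_\tau g'\|\le\eps$. By \eqref{eq:stab} and \eqref{eq:read}, $\|u_{\theta(z,3s_0)}-\cS_tg\|\le C\eps$. For $g=g_a$, this covers all $t\ge T$ by \eqref{eq:tau}.
\end{proof}

\begin{remark}
With $1/C_p=\mu_1$ and $\ell\le L_f$, the rate $\omega$ is at most the exponent in \eqref{eq:old}. When that exponent is nonnegative, \eqref{eq:main} implies \eqref{eq:old} without the exit condition. When it is negative, Gr\"onwall's inequality yields the form \eqref{eq:main} rather than \eqref{eq:old}, and the error is at most $\eps_0+\eps/|\omega|$ for all time. Our conditions on the coefficients are stronger than those of \cite{GYZ}, which allow degenerate diffusion. In exchange, we assume nothing about the model or its trajectories.

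For $\omega>0$, nearby exact solutions can separate at rate $\omega$, so the exponential factor cannot be dropped in general. However, \eqref{eq:main} can be restarted at any time. Every unit time segment of the controlled trajectory, however late, is thus within $C\eps$ of an exact solution.
\end{remark}

Time discretization introduces no factor that grows exponentially with the Lipschitz constant of $V_\xi$, in contrast to the Euler estimate in \cite{GYZ}.

\begin{corollary}
The networks in Theorem~\ref{thm:main} can be chosen so that (ii) also holds for the piecewise linear Euler approximation $\hat\theta_t$ with any step $\Delta t\le(\eps/S)^C$. Reaching time $t$ thus requires at most $(1+t)(S/\eps)^C$ arithmetic operations.
\end{corollary}

\begin{proof}
While $\hat\theta$ stays in $\bar\Theta$, its right derivative at time $t$ is $V_\xi(\hat\theta_{t'})$, where $t'\le t$ is the last grid time. This vector is within $\eta/8+\Gamma\Delta t\le\eta/4$ of $V^\circ(\hat\theta_t)$. By Proposition~\ref{prop:field}(b), the polygon cannot leave $\bar\Theta$ and has residual at most $C\eps$. Apply \eqref{eq:stab} and rescale $\eps$ as before.
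\end{proof}

\section{Results on the Allen--Cahn Equation}\label{sec:AC}

Fix an integer $k\ge1$ and consider
\begin{equation}\label{eq:AC}
\partial_tu=\Delta u+\ell(u-u^3)\quad\text{on }\T^d,\qquad\ell=4\pi^2(k+\tfrac12).
\end{equation}
Continue the nonlinearity with slope $-2\ell$ outside $[-1,1]$, which does not affect solutions with $|u(0)|\le1$, and take $K=2\ell$. Then $N=\#\{j\in\mathbb Z^d:|j|^2\le k\}$ is the number of unstable modes of the zero state, and $\binom dk\le N\le(2d+1)^k$.

For the family $g_a\equiv a$ we may take $S\le CN$. When $\eps\le1/N$, Theorem~\ref{thm:main} gives $m\le CN\log(1/\eps)$ and a model that is $\eps^{-C}$-Lipschitz in $\theta$. The next result shows that every such model with property (iv) needs order $N$ parameters. In particular, the degree of the polynomial in $d$ must grow with the reaction rate.

\begin{proposition}\label{prop:lower}
There is $c_k>0$ with the following property. Let $\eps\le c_k/N$, $C_0\ge0$ and $t\ge0$. Let $\theta\mapsto u_\theta\in L^2(\T^d)$ be defined on a subset of $[-\eps^{-C_0},\eps^{-C_0}]^m$ and be $\eps^{-C_0}$-Lipschitz for the maximum norm. Suppose that for every $g$ with $|g|\le1$, the solution $\cS_tg$ of \eqref{eq:AC} is within $\eps$ of some $u_\theta$. Then $m\ge N/(4C_0+6)$.
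\end{proposition}

\begin{proof}
We use the Lyapunov--Perron method in the Banach algebra $\mathcal W$ of real functions with absolutely summable Fourier coefficients. Let $H=\Delta+\ell$. Its eigenvalues are at least $2\pi^2$ on the range of $P$ and at most $-2\pi^2$ on the complement. Let $r_k=(48(2k+1))^{-1/2}$. For $\phi=P\phi$ with $\|\phi\|_{\mathcal W}\le r_k$, consider for $s\le0$ the equation
\[
u(s)=e^{sH}\phi+\ell\int_s^0e^{(s-s')H}Pu(s')^3\,ds'-\ell\int_{-\infty}^se^{(s-s')H}(I-P)u(s')^3\,ds' .
\]
On $C_b((-\infty,0];\mathcal W)$, the two integral terms are linear in $u^3$ with combined norm at most $2\ell/(2\pi^2)=4k+2$. On the ball of radius $2r_k$, cubing is $12r_k^2$-Lipschitz. The right side is therefore a $\frac12$-contraction of this ball into itself. Its fixed point solves \eqref{eq:AC} on $(-\infty,0]$ and satisfies $|u|\le2r_k\le1$ and $Pu(0)=\phi$. In particular, $u(0)=\cS_tu(-t)$.

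Since $\|\phi\|_{\mathcal W}\le\sqrt N\|\phi\|$, the set $\{P\cS_tg:|g|\le1\}$ contains an $N$-dimensional ball of radius $r_k/\sqrt N$. The parameter set is covered by at most $\eps^{-(2C_0+3)m}$ cubes of side $\eps^{C_0+1}$. Hence this ball is covered by that many balls of radius $2\eps$. With $c_k=r_k^2/4$, comparing volumes gives
\[
\eps^{-(2C_0+3)m}\ge\Bigl(\frac{r_k}{2\eps\sqrt N}\Bigr)^N\ge\eps^{-N/2}.\qedhere
\]
\end{proof}

\section{Variations and Generalizations}\label{sec:var}

\paragraph{Equations without dissipation.}
Invariance of a compact set requires some condition like Assumption~\ref{as:2}(b). For $F[u]=\Delta u+u$ on the torus, property (i) forces the mean $\bar u$ of $u_{\theta_t}$ to satisfy $\bar u'\ge\bar u-\eps$, so it is unbounded if $\bar u(0)>\eps$. On a finite horizon $[0,T_0]$ the condition can be dropped. The solutions $\cS_tg_a$ are bounded there by $S^Ce^{CT_0}$. Continuing $f$ with slope $-K-2$ beyond this bound restores (b), with $K+2$ and $S^Ce^{CT_0}$ in place of $K$ and $S$. Thus \eqref{eq:main} holds for these solutions on $[0,T_0]$, with networks of size $(Se^{T_0}/\eps)^C$.

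\paragraph{Gradient flows.}
Let $b=0$ and $\mathcal H(u)=\int_\Omega\bigl(\frac12A\nabla u\cdot\nabla u-\int_0^uf\bigr)$. Theorem~\ref{thm:main}(i) gives $\frac d{dt}\mathcal H(u_{\theta_t})\le\frac12(\eps^2-\|F[u_{\theta_t}]\|^2)$. Since $|\mathcal H(u_\theta)|\le\Gamma$ on $\bar\Theta$,
\[
\frac1t\int_0^t\|F[u_{\theta_s}]\|^2\,ds\le\eps^2+\frac\Gamma t .
\]
Every controlled trajectory therefore reaches an approximate steady state in moderate time, whatever the sign of $\omega$.

\section{Conclusion and Future Work}\label{sec:concl}

For dissipative semilinear parabolic equations, one autonomous neural control field of polynomial size has uniformly small residual on an invariant compact set. The error estimate of \cite{GYZ} then needs neither a tangent space hypothesis nor an exit condition. This is an existence result: the networks emulate an algorithm, the exponent $C(K)$ is not optimized, and we do not show that training finds them. It remains open whether simpler architectures suffice, and whether the logarithmic gap between Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} can be closed.

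\appendix

\section{Proofs of \eqref{eq:smooth} and Lemma~\ref{lem:mollify}}\label{app:reg}

Subscripts $i,j,k$ on $u$ denote partial derivatives.

\paragraph{Elliptic estimates.}
On a bounded convex domain, a function $u\in H^1_0$ with $\nabla\cdot(A\nabla u)\in L^2$ belongs to $H^2$ if $A$ is symmetric, Lipschitz and uniformly elliptic \cite[Theorem 3.2.1.2]{Gri}. A cutoff in the periodic variables extends this to $\Omega$. We need a quantitative version.

For Lipschitz $a$, $u\in H^2\cap H_0^1$ and $k\notin\{i,j\}$,
\begin{equation}\label{eq:parts}
\int a\,(u_{ij}u_{kk}-u_{ik}u_{jk})=\int u_k\,(u_{jk}\,\partial_ia-u_{ij}\,\partial_ka).
\end{equation}
For a finite sum of eigenfunctions, integrate by parts first in $x_k$ and then in $x_i$. There are no boundary terms, because $u_{ij}$ vanishes on the faces normal to $x_k$ and $u_k$ vanishes on those normal to $x_i$. Such sums are dense in $H^2\cap H^1_0$, so \eqref{eq:parts} holds in general. For $k\in\{i,j\}$ the integrand on the left is zero.

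Let $\psi=A:\nabla^2u$, and let $\chi=\chi(x_l)\in[0,1]$ be Lipschitz with $l\ne k$, or let $\chi\equiv1$. Summing \eqref{eq:parts} with $a=\chi A_{ij}$ over $i,j\ne k$ gives
\begin{equation}\label{eq:cacc}
\lambda\int\chi|\nabla u_k|^2\le\int\chi|\psi||u_{kk}|+K\lambda\int|\chi'||u_k||\nabla u_k|+2S^3\int\chi|u_k||\nabla^2u| .
\end{equation}
Taking $\chi\equiv1$ and summing over $k$ yields
\begin{equation}\label{eq:H2}
\|u\|_{H^2}\le S^C(\|\cL u\|+\|u\|_{H^1}).
\end{equation}

Next let $l\le d_1$ and $k\ne l$, and put
\[
\Omega_{l,h}=\{x:\min(x_l,1-x_l)<h\},\qquad E(h)=\int_{\Omega_{l,h}}|\nabla u_k|^2 .
\]
Let $h\le1/4$. Since $u_k$ vanishes on the faces normal to $x_l$, we have $\|u_k\|_{L^2(\Omega_{l,2h})}\le2h\sqrt{E(2h)}$. The one-dimensional Sobolev inequality gives
\begin{equation}\label{eq:layer}
\|\phi\|_{L^2(\Omega_{l,2h})}\le C\sqrt h\,\|\phi\|_{H^1}\qquad(\phi\in H^1),
\end{equation}
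and $\|\psi\|_{H^1}\le S^C\|u\|_*$. Use \eqref{eq:cacc} with $\chi=1$ on $\Omega_{l,h}$, $\chi=0$ outside $\Omega_{l,2h}$ and $|\chi'|\le1/h$. Then
\[
E(h)\le2K\sqrt{E(2h)\bigl(E(2h)-E(h)\bigr)}+S^C\sqrt h\,\|u\|_*^2 .
\]
The first term is at most $\frac12E(2h)+2K^2(E(2h)-E(h))$. Hence
\[
E(h)\le\vartheta E(2h)+S^C\sqrt h\,\|u\|_*^2,\qquad\vartheta=\frac{4K^2+1}{4K^2+2}\in(2^{-1/2},1).
\]
Define $\nu$ by $\vartheta=2^{-2\nu}$. Iteration gives
\begin{equation}\label{eq:hole}
\|\nabla u_k\|_{L^2(\Omega_{l,h})}\le S^Ch^\nu\|u\|_*\qquad(k\ne l).
\end{equation}

\begin{proof}[Proof of the regularity statements in Lemma~\ref{lem:energy}]
Suppose $\partial_tw=\cL w+q$ on $[0,r]$, where $r\le1$ and $\|q\|\le K\|w\|+k_0$. Testing with $w$ bounds $\sup\|w\|^2+\lambda\int_0^r\|\nabla w\|^2$ by $C(\|w(0)\|+k_0)^2$. Testing with $\partial_tw$ gives
\begin{equation}\label{eq:test}
\|\partial_tw\|^2+\frac d{dt}\langle A\nabla w,\nabla w\rangle\le2\|b\|_\infty^2\|\nabla w\|^2+2\|q\|^2 .
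\end{equation}
As usual, these tests are justified by Galerkin approximation. Multiplying \eqref{eq:test} by $t$ and integrating, we find
\begin{equation}\label{eq:lin}
\|w(r)\|_{H^1}^2+\int_{r/2}^r\|\partial_tw\|^2\le(S/r)^C(\|w(0)\|+k_0)^2 .
\end{equation}
Integrating \eqref{eq:test} without the weight for $w=\cS_tg_a$ gives $\int_0^1\|\partial_tw\|^2\le S^C$. This proves the second bound in \eqref{eq:smooth}.

Now let $u(t)=\cS_tg$, and let $M$ denote quantities of the form $(S/s)^C(1+\|g\|)$. Apply \eqref{eq:lin} to $u$ from time $t-s$, with $k_0=S$, and use \eqref{eq:diss}. This gives $\|u\|_{H^1}\le M$ on $[t-s/2,t]$. It also gives a time $t'\in(t-s,t-s/2)$ at which $u$ is differentiable in $L^2$ with $\|\partial_tu(t')\|\le M$.

Next apply \eqref{eq:lin} from time $t'$, with $k_0=0$, to the difference quotients of $u$ in time. In the limit, $\|F[u]\|_{H^1}=\|\partial_tu\|_{H^1}\le M$ almost everywhere on $[t-s/4,t]$. Since $F[u]$ is continuous in time as a distribution, this bound holds everywhere on that interval. By Rellich's theorem $F[u]$ is continuous in $L^2$, so $u$ is $C^1$. Finally, $\cL u=F[u]-f(u)$ and \eqref{eq:H2} give $\|u(t)\|_*\le M$.
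\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mollify}]
Let $\rho_h$ be as in Step~4 of the proof of Proposition~\ref{prop:field}. On $(0,1)$, let $M^-$ and $M^+$ denote convolution with $\rho_h$ after odd and even reflection at the endpoints. Let $\cM_h$ be the product of $M^-$ in the Dirichlet variables and ordinary convolution in the periodic ones. All factors are $L^2$ contractions.

The kernel of $M^-$ is $\rho_h(r-y)-\rho_h(r+y)-\rho_h(2-r-y)$, which is nonnegative. Its integral in $y$ is $\alpha_h(r)=\int_{-r}^r\rho_h$ for $r\le1/2$, and $\alpha_h(1-r)=\alpha_h(r)$. Let $\pi_i$ be this kernel divided by $\alpha_h(r)$. For $r\le1/2$ it equals $h^{-1}\Pi(r/h,y/h)$, where
\[
\Pi(r,y)=-\int_{-1}^1\rho'(y+tr)\,dt\Big/\int_{-1}^1\rho(tr)\,dt .
\]
The function $\Pi$ is $C^4$ and equals $\rho(y-r)$ for $r\ge1$, $y\ge0$. In the periodic variables, $\pi_i(r,y)=\rho_h(r-y)$. This proves the statements about $\alpha_h$ and $\pi_i$.

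The function $(M^+-M^-)\phi$ depends only on the values of $\phi$ within $h$ of the endpoints. Its norm is therefore at most twice the norm of $\phi$ on that layer. Also $\|M^+\phi-\phi\|\le h\|\phi'\|$, and the same holds for periodic convolution. Summing over the coordinates and using \eqref{eq:layer} gives $\|\cM_h\phi-\phi\|\le Cd\sqrt h\|\phi\|_{H^1}$. With $\phi=u$ and $\phi=f(u)$, this bounds $\cM_hu-u$ and $\cM_hf(u)-f(\cM_hu)$ as required.

It remains to treat $\cL$. We have $(M^-\phi)'=M^+\phi'$ for $\phi\in H_0^1$, and $(M^+\phi)'=M^-\phi'$ for $\phi\in H^1$. Hence
\[
\partial_i\cM_hu=\cM_h^iu_i,\qquad\partial_i\partial_j\cM_hu=\cM_h^{ij}u_{ij},
\]
where $\cM_h^{ii}=\cM_h$, and otherwise superscripts mark the Dirichlet variables in which $M^+$ replaces $M^-$. Therefore
\[
\cM_h\cL u-\cL\cM_hu=\sum_{i,j}\Bigl([\cM_h,A_{ij}]+A_{ij}(\cM_h-\cM_h^{ij})\Bigr)u_{ij}+\sum_i\Bigl([\cM_h,\beta_i]+\beta_i(\cM_h-\cM_h^i)\Bigr)u_i .
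\]
The kernel of $\cM_h$ is nonnegative and supported in $|x-x'|\le\sqrt d\,h$, so each commutator has norm at most $S^Ch$. The remaining terms are bounded by layer norms of $u_i$ and of $u_{ij}$ with $i\ne j$. These are controlled by \eqref{eq:layer} and \eqref{eq:hole}, which proves \eqref{eq:comm}.
\end{proof}

\section{Proof of Lemma~\ref{lem:mc}}\label{app:mc}

We show that every dependence on the horizon is at most $e^{CT_1}$, which is moderate. We suppress $y$ and $c$, since all bounds are uniform in them. Extend $\beta$ and $\Sigma$ to $\R^d$ by periodicity and by projection onto $\bar\Omega$, and extend $G$ by zero. Let $\gamma\in[1/C,1]$ be the H\"older exponent of $G$. By Assumption~\ref{as:2}(a), $q_c$ is tractable on each interval $[t_j,t_{j+1})$ and is $\Gamma$-Lipschitz in $(c,x)$.

Let $dX=\beta(X)\,dt+\Sigma(X)\,d\mathbf B$ with $X_0=x$, where $\mathbf B$ is a Brownian motion. Write $\ext_Y$ for the exit time of a process $Y$ from $\Omega$. The Feynman--Kac formula reads
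\begin{equation}\label{eq:FK}
u(t,x)=\E\Bigl[G(X_t)\one_{\ext_X>t}+\int_0^t\one_{\ext_X>s}\,(f(u)+q_c)(t-s,X_s)\,ds\Bigr].
\end{equation}
By Gr\"onwall's inequality, $|u|\le\Gamma$ and $u$ satisfies \eqref{eq:holder} in $(y,c)$.

\emph{Step 1: stability of exit times.} Let $Y$ be a right-continuous process with $\E\sup_{s\le T_1}|X_s-Y_s|\le\eta^2$. We claim that for $t\le T_1$,
\begin{equation}\label{eq:exit}
\E|\ext_X\wedge T_1-\ext_Y\wedge T_1|+\E\bigl|G(X_t)\one_{\ext_X>t}-G(Y_t)\one_{\ext_Y>t}\bigr|\le\Gamma\eta^{\gamma/2}.
\end{equation}
Put $r_0=\lambda/(2\lambda+2\|\beta\|_\infty)$. Since $1/r_0$ is moderate, we may assume $2\eta<r_0$. Let $\ext^-\le\ext^+$ be the exit times of the first $d_1$ coordinates of $X$ from $(\eta,1-\eta)^{d_1}$ and $(-\eta,1+\eta)^{d_1}$. At time $\ext^-$, the process is within $2\eta$ of a face of the larger cube. Let $r$ denote the distance to the hyperplane of that face, and put
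\[
\psi(r)=(1/\lambda+T_1/r_0^2)(2r_0r-r^2).
\]
Then $\cL\psi\le-1$ for $0<r<r_0$, $\psi(0)=0$ and $\psi(r_0)\ge T_1$. It\^o's formula, stopped when $r$ leaves $(0,r_0)$, gives
\[
\E[\ext^+\wedge T_1-\ext^-\wedge T_1]\le\psi(2\eta)\le\Gamma\eta,\qquad\text{hence}\qquad\E|X_{t\wedge\ext^+}-X_{t\wedge\ext^-}|^2\le\Gamma\eta .
\]
Outside an event of probability $\eta$ we have $\sup|X-Y|\le\eta$. On this good event, both exit times lie between $\ext^-$ and $\ext^+$ after truncation at $T_1$, which bounds the first term in \eqref{eq:exit}. On the same event, the difference in the second term is at most $\Gamma\eta^\gamma$ if $t<\ext^-$, is zero if $t\ge\ext^+$, and is at most $\Gamma(2\eta+|X_t-X_{\ext^-}|)^\gamma$ otherwise. This proves \eqref{eq:exit}.

\emph{Step 2: H\"older continuity.} If $X'$ is the diffusion started at $x'$, It\^o's formula gives $\E|X_s-X_s'|^2\le e^{Cs}|x-x'|^2$. Doob's inequality then gives $\E\sup_{s\le T_1}|X_s-X_s'|\le\Gamma|x-x'|$. Let $H(t)$ be the H\"older seminorm of $u(t,\cdot)$ with exponent $\gamma/4$. By \eqref{eq:FK} and \eqref{eq:exit},
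\[
H(t)\le\Gamma+K\int_0^te^{Cs}H(t-s)\,ds .
\]
The same inequality between successive Picard iterates shows that $H$ is bounded, and Gr\"onwall's inequality gives $H\le\Gamma$. Restarting \eqref{eq:FK} at time $t$ gives
\[
|u(t+r,x)-u(t,x)|\le\E|u(t,X_{r\wedge\ext_X})-u(t,x)|+\Gamma r\le\Gamma r^{\gamma/8}.
\]
Thus $u$ satisfies \eqref{eq:holder} in all variables.

\emph{Step 3: a finite Markov chain.} Let $h\le h_0$ be a dyadic time step. Let $Y$ be the piecewise constant Euler scheme for $X$, computed on a dyadic grid with $C\log(\Gamma/h)$ digits. We evaluate the coefficients by Assumption~\ref{as:2}(d), and we read the Gaussian increments from a quantile table indexed by $C\log(\Gamma/h)$ random bits per coordinate. Couple these bits with $\mathbf B$ through the quantiles. With enough digits, each step differs from an exact Euler step by at most $h^2$ in root mean square. A path is generated by a circuit of size $\Gamma h^{-C}$.

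Let $\epsilon_j=X_{jh}-Y_{jh}$. The drift part of $\epsilon_{j+1}-\epsilon_j$ has second moment at most $Ch^2(\E|\epsilon_j|^2+\Gamma h)$, and the martingale part has second moment at most $Ch(\E|\epsilon_j|^2+\Gamma h)$. Hence
\[
\E|\epsilon_{j+1}|^2\le(1+Ch)\E|\epsilon_j|^2+\Gamma h^2,
\]
so $\E|\epsilon_j|^2\le\Gamma h$. Doob's inequality gives the same bound for $\E\max_j|\epsilon_j|^2$. The oscillation of $X$ over one step has fourth moment at most $\Gamma h^2$. Therefore $\E\sup_{s\le T_1}|X_s-Y_s|\le\Gamma h^{1/4}$.

Let $\hat G$ and $\hat q$ be circuit evaluations of $G$ and $q_c$ with accuracy $h$. Let $\hat f$ be a tabulated $2K$-Lipschitz piecewise linear function with dyadic data and $|\hat f-f|\le Ch$ on the range of $u$. At grid points define, recursively in $t$,
\begin{equation}\label{eq:disc}
\hat u(t,x)=\E\Bigl[\hat G(Y_t)\one_{\ext_Y>t}+h\sum_{s\in h\mathbb Z,\ 0<s\le t}\one_{\ext_Y>s}\,(\hat f(\hat u)+\hat q)(t-s,Y_s)\Bigr].
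\end{equation}
The jumps of $q_c$ occur at grid times. By Steps 1 and 2, $u$ therefore satisfies \eqref{eq:disc} up to an error $\Gamma h^{1/C}$. The discrete Gr\"onwall inequality gives $|\hat u-u|\le\Gamma h^{1/C}$. Given $\delta$, we take $h$ of order $(\delta/\Gamma)^C$. It remains to compute $\hat u$ to accuracy $\delta/2$.

\emph{Step 4: multilevel Picard iteration.} Choose $j\in\{1,\dots,T_1\}$ with probability $2^{-j}$, and then a grid time $s$ uniformly in $(j-1,j]$. For a grid point $\mathbf x=(t,x)$, put
\[
\Xi=2^j\one_{s\le t}\one_{\ext_Y>s},\qquad\mathbf x'=(t-s,Y_s).
\]
With the remaining probability $2^{-T_1}$, put $\Xi=0$. Terms with $\Xi=0$ are discarded. Then \eqref{eq:disc} becomes
\[
\hat u(\mathbf x)=\E\bigl[Z+\Xi\bigl(\hat f(\hat u(\mathbf x'))-\hat f(0)\bigr)\bigr],
\]
where $Z$ is the bracket in \eqref{eq:disc} with $\hat u$ replaced by $0$. For a sufficiently large $M=M(K)$,
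\begin{equation}\label{eq:weight}
\E[\Xi^2e^{-2Ms}]\le h\sum_{s\in h\mathbb Z,\ s>0}2^{s+1}e^{-2Ms}\le\frac2{2M-1}\le(24K)^{-2}.
\end{equation}
Let $\mathrm{Av}_L$ denote the average of $L$ independent samples. Put $\hat u_0=0$ and
\[
\hat u_k(\mathbf x)=\mathrm{Av}_{4^k}[Z]+\sum_{l=1}^{k-1}\mathrm{Av}_{4^{k-l}}\Bigl[\Xi\bigl(\hat f(\hat u_l(\mathbf x'))-\hat f(\hat u_{l-1}(\mathbf x'))\bigr)\Bigr],
\]
with fresh random bits in every recursive call. Let
\[
E_k=\sup_{\mathbf x}e^{-Mt}\bigl(\E|\hat u_k(\mathbf x)-\hat u(\mathbf x)|^2\bigr)^{1/2},
\]
and let $\Gamma_1$ be a moderate bound for $|Z|$ and $|\hat u|$. The expectation of the sum telescopes. Estimating the bias and the standard deviation of each average with \eqref{eq:weight}, we get
\[
E_k\le\Gamma_12^{-k}+\frac1{12}\Bigl(E_{k-1}+\sum_{l=1}^{k-1}2^{l-k}(E_l+E_{l-1})\Bigr).
\]
If $E_l\le2\Gamma_1(3/4)^l$ for all $l<k$, then the parenthesis is at most $2\Gamma_1(3/4)^k(\frac43+\frac{14}3)$. By induction, $E_k\le2\Gamma_1(3/4)^k$ for all $k$.

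The number $n_k$ of simulated paths satisfies $n_k\le4^k+\sum_{l=1}^{k-1}4^{k-l}(1+n_l+n_{l-1})$, so $n_k\le20^k$. Since $e^{MT_1}$ is moderate, some $k\le C\log(\Gamma/\delta)$ gives a root mean square error of at most $\delta/4$. All operations in the recursion are exact operations on dyadic numbers of polynomial length. We have thus obtained a randomized circuit of the required size that succeeds with probability $3/4$, and (T2) completes the proof.\qed

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

We have $r^4=\sigma(r)+\sigma(-r)$, and translates of $r^4$ span the polynomials of degree at most four. So networks of bounded size represent the identity, the product and the NAND gate $1-rr'$ exactly. A $C^3$ spline of bounded degree has the form $p_0(r)+\sum_i\sigma(r-r_i)p_i(r)$ with polynomials $p_i$. It is therefore represented exactly with size proportional to its number of pieces.

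Let $n=\dim Q$, let $1/h$ be an integer, and put $h'=h/(2n+2)$. For $0\le j\le n$, let $\Lambda_j=h(\mathbb Z+j/(n+1))$. Choose an $h$-periodic $C^3$ spline $\phi_j$ with values in $[0,1]$ that vanishes within $h'/2$ of $\Lambda_j$ and equals $1$ at distance at least $h'$ from $\Lambda_j$. Set
\[
\Phi_j(y)=\prod_{i=1}^n\phi_j(y_i),\qquad\psi_j=\Phi_j\prod_{l<j}(1-\Phi_l).
\]
Each coordinate of $y$ is at distance less than $h'$ from at most one of the $n+1$ grids. Hence $\Phi_j(y)=1$ for some $j$, and $\sum_j\psi_j=1$. The partial derivatives of $\psi_j$ of order $r\le2$ are bounded by $(Cn^2/h)^r$.

Suppose first that $G$ has moderate derivatives up to order three. In each cell of the grid $\Lambda_j^n$ that meets $Q$, let $y^0$ be the point of $Q$ nearest to the center. Let $T_j$ be the quadratic Taylor polynomial of $G$ at $y^0$, with coefficients computed to accuracy $h^3$ by difference quotients within $Q$. A circuit of size $\Gamma h^{-C}$ produces these coefficients from the index of the cell. On the cell, the derivatives of $T_j-G$ of order $r\le2$ are bounded by $\Gamma h^{3-r}$.

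Put $\hat G=\sum_j\psi_jT_j$. Then $\hat G-G=\sum_j\psi_j(T_j-G)$, and by Leibniz's rule its derivatives up to order two are bounded by $\Gamma h$. This is at most $\eta$ for some moderate $1/h$. If $G$ is only tractable, use constants in place of Taylor polynomials and apply \eqref{eq:holder}.

On the support of $\Phi_j$, each binary digit of the cell index and each offset $y_i-y_i^0$ agrees with a $C^3$ spline in one variable that has moderately many pieces. In the circle variables these splines can be chosen periodic. Feed the digits to the circuit, realized by NAND gates, assemble $T_j$, and multiply by $\psi_j$. Outside the support of $\Phi_j$ the product is zero, whatever the gates return. Thus $\hat G$ is represented exactly by a network of moderate size.\qed

\end{document}
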